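# The Edge of the Two-Dimensional Coulomb Gas for $0<\beta\le 2$: Scaling Limit and Long-Range Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study the two-dimensional Coulomb gas near the edge of its spectrum at a fixed inverse temperature $0<\beta\le2$. We consider smooth radial potentials whose Laplacian is bounded above and below by positive constants. We prove that the point process seen from an edge point converges as the number of particles $N$ grows, with an error $O(N^{-1/2})$ for smooth local observables. After a rescaling, the limit depends only on $\beta$. Its density has a Gaussian bound outside the spectrum and approaches the bulk value exponentially fast inside. Along the edge, the covariance of two smooth local observables at distance $y$ equals an explicit constant times $y^{-2}$, up to $O(|y|^{-3})$. This proves, in the stated range, a prediction going back to Jancovici and to Forrester and Jancovici. As an application, for the Gaussian potential, the spacing distributions and the complex spacing ratio at the edge have limits. To our knowledge, the edge limit was previously known for no fixed $\beta\neq2$.

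## 1 Introduction

The eigenvalues of a complex Ginibre matrix form a two-dimensional Coulomb gas (2dCG) at inverse temperature $\beta=2$. At other values of $\beta$ the determinantal structure is lost, but the gas remains a standard yardstick for complex spectra. In the thesis of Päßler [1], its nearest-neighbour (NN) and next-to-nearest-neighbour (NNN) spacings are fitted to nests of birds of prey, to a dissipative spin chain, and to complex symmetric random matrices. The last fit gives $\beta\approx1.4$, cf. [2]. In [1, Section 4] and [3] the discussion moves to the edge of the spectrum, where the differences between the symmetry classes are interpreted by comparison with the edge of the 2dCG.

This comparison presupposes that the 2dCG has an edge scaling limit. Let us collect what is known.

* At $\beta=2$ the limit is the determinantal process with the complementary error function kernel [4]. It is universal for a wide class of potentials [5], and its long-range correlations are analysed in [6].
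* For general $\beta$, Gaussian fluctuations of macroscopic linear statistics are known [7, 8], and subsequential limits exist at the edge [9]. Understanding these limit points is listed as an open problem in [10, Section 1.4].
* In the bulk, Boursier and Leblé [11] recently established a fluid phase, with exponential decay of correlations and a unique limit.
* The edge density at $\beta\ne2$ has been studied by perturbation theory and numerics [12, 13]. Linear response arguments predict that correlations along the edge decay only like $y^{-2}$ [14, 15].

The last point shows why the edge cannot be treated like the bulk: screening is incomplete there, and distant parts of the edge remain coupled. Our goal is to construct the edge limit in spite of this coupling, and to compute the coupling itself.

### 1.1 Introduction of the Ensembles

As in [1], the joint probability density function of the particles is

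$$P(z_1,\dots,z_N)\propto|\Delta(z)|^\beta\prod_{j=1}^Ne^{-V(z_j)},\qquad \Delta(z)=\prod_{i<j}(z_i-z_j).\tag{1.1}$$

We write $\partial,\bar\partial$ for the Wirtinger derivatives, so that $\partial\bar\partial|z|^2=1$. For $A\ge1$, let $\mathcal V_A$ be the class of smooth radial potentials with

$$A^{-1}\le v:=\partial\bar\partial V\le A .$$

Radial functions are also regarded as functions of $r=|z|$. We put $f(r)=rV'(r)/2$, so that $z\partial V=f$ and $f'=2rv$. The edge radius $R$ and the local scale $\lambda$ are defined by

$$f(R)=\frac{\beta N}{2},\qquad \lambda=\sqrt{v(R)}.\tag{1.2}$$

Note that $R$ is of order $\sqrt N$. For the Gaussian potential $V=|z|^2$ we have $R=R_N:=\sqrt{\beta N/2}$ and $\lambda=1$, and the bulk density is $\varrho:=2/(\pi\beta)$.

The *edge process* is $X_N=\{\lambda(z_j-R)\}_{j=1}^N$. In the coordinate $x+iy$, the spectrum lies to the left of the line $x=0$.

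A *local observable* is a function of a point configuration $X$ of the form

$$F(X)=\Phi\Big(\sum_{\zeta\in X}h_1(\zeta),\dots,\sum_{\zeta\in X}h_k(\zeta)\Big).$$

Here $h_1,\dots,h_k\in C_c^\infty(\mathbb C,\mathbb R)$, and $\Phi$ is real and smooth, with all derivatives of at most polynomial growth. This class contains all products of smooth linear statistics.

### 1.2 Main Results

**Theorem 1.1 (Edge scaling limit).** *Let $0<\beta\le2$. There is a point process $\mathcal X_\beta$, invariant under translations in the $y$-direction, with the following property. Let $Q\in\mathcal V_A$ for some $A$, and let $V(z)=NQ(z/\sqrt N)$. Then $X_N$ converges in distribution to $\mathcal X_\beta$, and for every local observable $F$,*

$$\big|\mathbb E F(X_N)-\mathbb EF(\mathcal X_\beta)\big|\le C(\beta,Q,F)\,N^{-1/2}.$$

The next two theorems describe the limit. Both involve the response of an observable to a displacement normal to the edge,

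$$T(F):=\frac{d}{ds}\Big|_{s=0}\mathbb EF(\mathcal X_\beta+s).$$

**Theorem 1.2 (Density profile).** *Let $0<\beta\le2$. The process $\mathcal X_\beta$ has bounded correlation functions. Its density $\rho_\beta(x)$ satisfies $\rho_\beta(x)\le Ce^{-x^2}$ for $x\ge0$, and for $s\ge0$,*

$$\int_{-\infty}^{-s}|\rho_\beta(x)-\varrho|\,dx\le Ce^{-s/2},\qquad\int_{\mathbb R}\big(\rho_\beta(x)-\varrho\mathbf 1_{x<0}\big)\,dx=0 .$$

*Moreover, $\big|\frac d{ds}\mathbb EF(\mathcal X_\beta+s)\big|\le C_Fe^{-s/2}$ for every local observable $F$ and all $s\geq0$.*

**Theorem 1.3 (Correlations along the edge).** *Let $0<\beta\le2$. For local observables $F,G$ and $|y|\ge1$,*

$$\operatorname{Cov}\big(F(\mathcal X_\beta),\,G(\mathcal X_\beta-iy)\big)=-\frac\beta8\,\frac{T(F)\,T(G)}{y^2}+O(|y|^{-3}).\tag{1.3}$$

**Remark 1.4.** For linear statistics, (1.3) says that the connected two-point function, tested against smooth functions, behaves as

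$$-\frac{\beta}{8}\,\frac{\rho_\beta'(x_1)\,\rho_\beta'(x_2)}{y^2}.$$

Integrating this amplitude over $x_1$ and $x_2$ gives the universal law $-1/(2\pi^2\beta y^2)$ for surface charge correlations [14, 15].

At $\beta=2$ we have $\rho_2(x)=\operatorname{erfc}(\sqrt2x)/(2\pi)$. The expression above then becomes $-e^{-2x_1^2-2x_2^2}/(2\pi^3y^2)$, in agreement with the kernel of [4].

### 1.3 Structure of the Paper

In Section 2 we collect local bounds, Ward identities, and a covariance formula. The last combines Hörmander's $\bar\partial$-theory [16, 17] with the covariance representation of Helffer and Sjöstrand [18] and the weights of Combes and Thomas [19].

The idea of multiplying by the Vandermonde determinant, and of controlling the holomorphic remainder by rotation invariance, is taken from Chafaï's Poincaré inequality for the Ginibre ensemble [20]. See Rosenzweig [21] for pair exponents up to 2. We do not claim exponential screening in the bulk as new, cf. [11].

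The main new steps concern the holomorphic remainder, which is not small at the edge. In Section 3 we use it to locate the edge up to $O(1)$. In Section 4 we derive a sum rule from the Ward identities of the Möbius group. It shows that the edge statistics are almost unchanged when the length of the edge changes, and it gives Theorems 1.1 and 1.2. In Section 5 we express the covariance along the edge through a Hilbert transform and prove Theorem 1.3. Section 6 contains the application to spacings, and Section 7 lists open problems.

## 2 The Setup

Throughout, $0<\beta\le2$ and $N$ is large. The constants $C,c>0$ do not depend on $N$. We write $B(a,r)$ for a disc, $n(B)$ for the number of particles in $B$, and $\rho$ for the one-point density, which has total mass $N$. Further,

$$\Sigma h=\sum_jh(z_j),\qquad p=\sum_jz_j,\qquad\langle F;G\rangle=\mathbb E[FG]-\mathbb EF\,\mathbb EG .$$

### 2.1 Local Bounds

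Bounds of the following kind are known [9, 22]. We include the proof, which uses the averaging argument of [9], because we need them uniformly on $\mathcal V_A$.

**Lemma 2.1.** *Let $V\in\mathcal V_A$. The $k$-point correlation function and $\sup_a\mathbb E\,n(B(a,1))^k$ are bounded by a constant depending only on $k,\beta,A$. If $V=|z|^2$, then $\rho(z)\le Ce^{-(|z|-R)^2}$ for $|z|\ge R$.*

*Proof.* Let $B=B(a,1)$ and $B'=B(a,5)$. Fix $z_2,\dots,z_N$, of which $m$ lie in $B$. The conditional density of $z_1$ is proportional to $e^U$, with $U=\beta\sum_{j\ge2}\log|\cdot-z_j|-V$.

Let $z\in B$, and compare values at $z$ with averages over $B(z,4)$. Averaging increases each logarithm. It does so by at least $\log2-3/8>1/4$ if $z_j\in B$. It increases $V$ by at most $8A$. By Jensen's inequality,

$$e^{U(z)}\le Ce^{-\beta m/4}\int_{B(z,4)}e^{U}.\tag{2.1}$$

We integrate over $z\in B$ and sum over the particle labels. For every function $g\ge0$ this gives

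$$\mathbb E\big[n(B)\,g(n(B)-1)\big]\le C\,\mathbb E\,n(B')\,\sup_m g(m)e^{-\beta m/4}.$$

Put $S=\sup_a\mathbb E\,n(B(a,1))\le N$. The choice $g=\mathbf 1_{[M,\infty)}$ yields $S\le M+Ce^{-\beta M/4}S$. Hence $S\le2M$ for a large constant $M$. The choice $g(m)=(m+1)^{k-1}$ then bounds the moments. Applying (2.1) successively in $k$ variables bounds the correlation functions.

For $V=|z|^2$, the function $\rho(z)e^{|z|^2}|z|^{-\beta(N-1)}$ is a positive multiple of an average of $\prod_{j\geq2}|1-z_j/z|^\beta$. It is therefore a radial subharmonic function of $1/z\in\mathbb C$, and so it is non-increasing in $|z|$. As $\beta(N-1)\le2R^2$, we find for $r\ge R$

$$\rho(r)\le\rho(R)\,e^{R^2-r^2+2R^2\log(r/R)}\le Ce^{-(r-R)^2}.\qquad\square$$

### 2.2 Ward Identities

A *test function* is a symmetric, locally Lipschitz function on $\mathbb C^N$ whose gradient grows at most polynomially. For a test function $G$ and a polynomial $\psi(z)$, integration by parts gives

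$$\mathbb E\sum_j\psi(z_j)\partial_jG=\mathbb E[G\,W_\psi],\qquad W_\psi=\Sigma(\psi\,\partial V-\psi')-\frac\beta2\sum_{i<j}\frac{\psi(z_i)-\psi(z_j)}{z_i-z_j}.\tag{2.2}$$

In particular $\mathbb EW_\psi=0$. For the three generators of the Möbius group, the double sum reduces to a linear statistic:

$$W_1=\Sigma\,\partial V,\qquad W_z=\Sigma f-N-\frac{\beta N(N-1)}4,\qquad W_{z^2}=\Sigma\,z(f-c_N),\tag{2.3}$$

where $c_N=2+\beta(N-1)/2$. For $V=|z|^2$ we obtain

$$\mathbb E[G\bar p]=\mathbb E\sum_j\partial_jG,\qquad\mathbb E|p|^2=N,\qquad\mathbb E\,\Sigma|z|^2=\frac{NR^2}2+O(N).\tag{2.4}$$

### 2.3 A Covariance Formula

We say that $G$ has *angular momentum* $m$ if $G(e^{i\theta}z_1,\dots,e^{i\theta}z_N)=e^{im\theta}G(z_1,\dots,z_N)$. We say that $F$ is *localised in* $B(w,r)$ if its gradient in $z_j$ vanishes whenever $z_j\notin B(w,r)$. For a field $\alpha=(\alpha_1,\dots,\alpha_N)$, such as $\bar\partial F=(\bar\partial_jF)_j$, we put $\|\alpha\|^2=\mathbb E\sum_j|\alpha_j|^2$.

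**Proposition 2.2.** *Let $V\in\mathcal V_A$ and $\kappa=A^{-1/2}$. Let $F$ be a real test function localised in $B(w,r)$. There is a linear functional $L_F$ on square integrable fields such that*

$$|L_F(\alpha)|\le2Ae^{\kappa r}\,\|\bar\partial F\|\,\Big(\mathbb E\sum_je^{-2\kappa|z_j-w|}|\alpha_j|^2\Big)^{1/2},\tag{2.5}$$

*and such that, for every test function $G$ of angular momentum $m$,*

$$\langle F;G\rangle=L_F(\bar\partial G)\qquad\text{if }m\le0,\tag{2.6}$$

$$\langle F;G\rangle=L_F(\bar\partial G)+\frac{\mathbb E[Fp]\;\mathbb E[G\bar p]}{\mathbb E|p|^2}\qquad\text{if }m=1.\tag{2.7}$$

*Proof.* **I. Regularisation.** Fix $N$ and let $0<\epsilon\le1/(4AN)$. Choose a smooth function $\gamma$ on $\mathbb R$ with $0\le\gamma''\le2\epsilon$, which is constant on $(-\infty,-2/\epsilon]$ and equals the identity on $[-1/\epsilon,\infty)$. Put

$$\varphi=\Sigma V+(2-\beta)\sum_{i<j}\gamma(\log|z_i-z_j|).$$

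Let $\mathbb E_\epsilon$ refer to the density $Z_\epsilon^{-1}|\Delta|^2e^{-\varphi}$. Since $\gamma(s)\ge s$, the function $|\Delta|^2e^{-\varphi}$ is dominated by the right-hand side of (1.1). It converges to it almost everywhere as $\epsilon\to0$.

The function $\varphi$ is smooth. Its complex Hessian is bounded, and it acts on $u\in\mathbb C^N$ as the quadratic form

$$\sum_iv(z_i)|u_i|^2+\sum_{i<j}k(z_i-z_j)|u_i-u_j|^2,\qquad k(\xi)=(2-\beta)\frac{\gamma''(\log|\xi|)}{4|\xi|^2}.\tag{2.8}$$

Here $k\ge0$ because $\beta\le2$. Moreover, $|\xi|^2k(\xi)\le\epsilon$, and $k(\xi)=0$ for $|\xi|\ge1$.

**II. The $\bar\partial$-Laplacian.** We use the following standard facts [16, 17] about $L^2(\mathbb C^N,e^{-\varphi})$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|_\varphi$. On $(0,1)$-forms $u=(u_i)$, the operator $\square=\bar\partial\bar\partial^*+\bar\partial^*\bar\partial$ is associated with the closure from $C_c^\infty$ of the form

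$$\mathcal E(u,u)=\sum_{i,j}\|\bar\partial_ju_i\|_\varphi^2+\int(2.8)\;e^{-\varphi}.$$

Hence $\square\ge1/A$. If $\Pi$ denotes the orthogonal projection onto entire functions, then Kohn's formula

$$1-\Pi=\bar\partial^*\square^{-1}\bar\partial$$

holds on the domain of $\bar\partial$.

We define $L_F^\epsilon(\alpha)=Z_\epsilon^{-1}(\square^{-1}\Delta\alpha,\Delta\bar\partial F)$. Kohn's formula, applied to $\Delta G$ and paired with $\Delta F$, gives

$$\mathbb E_\epsilon[(G-G^{\rm hol})F]=L_F^\epsilon(\bar\partial G),\qquad G^{\rm hol}:=\Pi(\Delta G)/\Delta.\tag{2.9}$$

The projection $\Pi$ commutes with permutations and with rotations. Thus $\Pi(\Delta G)$ is antisymmetric, and hence divisible by $\Delta$. The quotient $G^{\rm hol}$ is a symmetric entire function which is homogeneous of degree $m$. Consequently,

$$G^{\rm hol}=\begin{cases}0,&m<0,\\ \mathbb E_\epsilon G,&m=0,\\ p\;\mathbb E_\epsilon[G\bar p]/\mathbb E_\epsilon|p|^2,&m=1.\end{cases}$$

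**III. Locality.** Let $\chi(z)=\exp(-\min\{\kappa|z-w|,M\})$. We write $\chi_i=\chi(z_i)$ and $(\chi u)_i=\chi_iu_i$. This componentwise multiplication preserves the form domain. We have the pointwise identities

$$\operatorname{Re}\,\bar\partial_iu_i\,\overline{\bar\partial_i(\chi_i^2u_i)}=|\bar\partial_i(\chi_iu_i)|^2-|u_i\bar\partial_i\chi_i|^2,$$

$$\operatorname{Re}\,(u_i-u_j)\overline{(\chi_i^2u_i-\chi_j^2u_j)}=|\chi_iu_i-\chi_ju_j|^2-(\chi_i-\chi_j)^2\operatorname{Re}u_i\bar u_j .$$

The derivatives $\bar\partial_j$ with $j\ne i$ commute with $\chi_i$. Further, $|\bar\partial\chi|\le\kappa\chi/2$, and $(\chi_i-\chi_j)^2\le2|z_i-z_j|^2\chi_i\chi_j$ on the support of $k(z_i-z_j)$. Therefore

$$\operatorname{Re}\mathcal E(u,\chi^2u)\ge\mathcal E(\chi u,\chi u)-\Big(\frac{\kappa^2}4+N\epsilon\Big)\|\chi u\|_\varphi^2\ge\frac1{2A}\|\chi u\|_\varphi^2 .$$

For $u=\square^{-1}\Delta\alpha$ the left-hand side equals $\operatorname{Re}(\chi\Delta\alpha,\chi u)$. It follows that $\|\chi u\|_\varphi\le2A\|\chi\Delta\alpha\|_\varphi$.

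We now write $(u,\Delta\bar\partial F)=(\chi u,\chi^{-1}\Delta\bar\partial F)$, use $\chi^{-1}\le e^{\kappa r}$ on $B(w,r)$, and let $M\to\infty$. This gives (2.5) for $L_F^\epsilon$ and $\mathbb E_\epsilon$.

**IV. The limit $\epsilon\to0$.** By Step I, the $L_F^\epsilon$ are uniformly bounded functionals on the Hilbert space of fields that are square integrable for (1.1). Let $L_F$ be a weak limit point. The bound (2.5) and the identity (2.9) pass to the limit by dominated convergence. $\square$

If $\alpha_j=h(z_j)$ for a function $h$ of one variable, we write $L_F(h)$. By Lemma 2.1,

$$|L_F(h)|\le Ce^{\kappa r}\|\bar\partial F\|\Big(\int|h(z)|^2e^{-2\kappa|z-w|}\,d^2z\Big)^{1/2}.\tag{2.10}$$

## 3 The Location of the Edge

In this section $V=|z|^2$, so that $\kappa=1$. We show that the transition from the bulk to the vacuum takes place within a distance $O(1)$ of the circle $|z|=R$.

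Fix a smooth radial probability density $h_0$ supported in $B(0,1)$. Put $\tilde\rho=\rho*h_0$ and $\rho_0=\tilde\rho(0)$.

**Proposition 3.1.** *(a) If $F$ is a real test function localised in $B(w,r)$ and $|w|\le R$, then*

$$\Big|\mathbb E\sum_j\partial_jF\Big|\le Ce^{r}\,\|\bar\partial F\|\,e^{-(R-|w|)/2}.\tag{3.1}$$

*(b) We have $\big|\tilde\rho(z)-\rho_0\mathbf 1_{|z|<R}\big|\le Ce^{-||z|-R|/2}$ and $\pi R^2\rho_0=N+O(1)$.*

*Proof.* Define $r_*$ by $\int_{|z|>r_*}\rho=R$. Lemma 2.1 gives $cR\le r_*\le R+C$.

**I.** We first prove (3.1) with $r_*$ in place of $R$. By rotation invariance we may assume $w\in[0,r_*]$. Put $\tau=\mathbb E\sum_j\partial_jF$, and let

$$g(z)=(|z|-r_*)_+,\qquad g^\pm(z)=e^{\pm i\arg z}g(z).$$

The statistics $\Sigma g^+$, $\Sigma g$ and $\Sigma g^-$ have angular momenta $1$, $0$ and $-1$. By Proposition 2.2 and (2.4),

$$\langle F;\Sigma g^-\rangle=L_F(\bar\partial g^-),\qquad\langle F;\Sigma g\rangle=L_F(\bar\partial g),\qquad\langle F;\Sigma g^+\rangle=L_F(\bar\partial g^+)+\frac{\bar\tau\Lambda}N,$$

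where

$$\Lambda=\int\rho\,\partial g^+=\frac12\int\rho\,\Big(g'+\frac g{|z|}\Big)\ge\frac R2 .$$

The first and the third covariance are complex conjugates of each other, and the second is real. Hence

$$\frac{\bar\tau\Lambda}N=\overline{L_F\big(\bar\partial(g^--g)\big)}-L_F\big(\bar\partial(g^+-g)\big).\tag{3.2}$$

The functions $g^\pm-g$ vanish for $|z|\le r_*$. For $|z|>r_*$ their gradients are bounded by

$$|e^{i\arg z}-1|+\frac{g(z)}{|z|}\le\frac{3|z-w|}{r_*}.$$

Now (2.10) and (3.2) give the claim, because $N/(\Lambda r_*)\le C$.

**II.** Step I with $F=\Sigma h_0(\cdot-w)$ gives $|\nabla\tilde\rho(w)|\le Ce^{-(r_*-|w|)/2}$. Thus

$$|\tilde\rho(w)-\rho_0|\le Ce^{-(r_*-|w|)/2}\qquad\text{for }|w|\le r_* .$$

By the definition of $r_*$ and Lemma 2.1, the region $|z|>r_*$ contributes $O(R)$ to $\int\tilde\rho$ and $O(R^3)$ to $\int|z|^2\tilde\rho$. Comparing with the total mass and with (2.4), we find

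$$\pi\rho_0r_*^2=N+O(R),\qquad\pi\rho_0r_*^4=NR^2+O(R^3).$$

It follows that $r_*=R+O(1)$.

This proves (a) for $|w|\le r_*$. For $r_*<|w|\le R$, (a) follows from the Cauchy–Schwarz inequality and Lemma 2.1. The first claim in (b) follows as well, where we use the Gaussian bound of Lemma 2.1 outside the spectrum.

Finally, we integrate $\tilde\rho-\rho_0\mathbf 1_{|z|<R}$ against $|z|^2-R^2$. By the bound just proved, the result is $O(R^2)$. By (2.4), it equals $\frac12R^2(\pi R^2\rho_0-N)+O(R^2)$. This gives the second claim in (b). $\square$

## 4 The Edge Scaling Limit

We compare $N$ with $N+1$. The edge moves by an amount of order $N^{-1/2}$ in this step, whereas we need a summable error. We will find that, relative to the moving edge, the statistics change only by $O(N^{-3/2})$.

Fix a local observable $F$, and denote by the same letter the test function $F(X_N)$. It is localised in $B(R,r)$ for a fixed $r$. By Lemma 2.1, $\mathbb EF^2+\|\bar\partial F\|^2\le C$. We write $\zeta=z-R=x+iy$ and define

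$$\tau=\mathbb E\sum_j\partial_jF,\qquad\sigma=\mathbb E\sum_j\zeta_j\partial_jF,\qquad T_N=2\operatorname{Re}\tau,\qquad D_N=2\operatorname{Re}\sigma .$$

All four quantities are bounded. The last two are the responses of $\mathbb EF$ to a normal translation and to a dilation about the edge point.

### 4.1 A Sum Rule

**Lemma 4.1.** *Let $V\in\mathcal V_A$ with $|v'|\le A/R$ on $[R/2,3R/2]$. Then*

$$L_F(zv)=R\tau+\sigma=\tfrac12(RT_N+D_N),\tag{4.1}$$

$$4v(R)\,L_F(x)=D_N+O(R^{-1}).\tag{4.2}$$

*Proof.* The statistics $W_1$, $W_z$ and $\overline{W_{z^2}}$ in (2.3) have angular momenta $-1$, $0$ and $-1$. Thus (2.6) applies to all three. Since $\bar\partial f=zv$, the Ward identities (2.2) become

$$L_F(v)=\tau,\qquad L_F(zv)=R\tau+\sigma,\qquad L_F\big(f-c_N+|z|^2v\big)=\mathbb E\sum_j\bar z_j^{\,2}\,\bar\partial_jF .$$

The middle expression equals $\langle F;\Sigma f\rangle$, which is real. This proves (4.1). It also gives $R(\bar\tau-\tau)=\sigma-\bar\sigma$.

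Subtracting $R^2$ times the first identity from the third, we obtain

$$L_F\big(f-c_N+(|z|^2-R^2)v\big)=R^2(\bar\tau-\tau)+2R\bar\sigma+O(1)=RD_N+O(1).$$

Now $f(R)-c_N=\beta/2-2$, $f'=2rv$ and $|z|^2-R^2=2Rx+|\zeta|^2$. For $|\zeta|\le R/2$, the bound on $v'$ therefore gives

$$f-c_N+(|z|^2-R^2)v=4Rv(R)\,x+O(1+|\zeta|^2).$$

For $|\zeta|>R/2$ the same holds, because every term is $O(|\zeta|^2)$. By (2.10), the error term contributes $O(1)$. $\square$

**Remark 4.2.** A dilation about the edge point is a symmetry of a straight edge, but not of the disc. The combination of Ward identities used above corresponds to the Möbius flow that preserves the disc and fixes the points $\pm R$. Near $R$ this flow is a dilation up to $O(R^{-1})$.

### 4.2 Deformations of the Potential

**Proposition 4.3.** *Let $V_t=V+tU\in\mathcal V_A$ for $t$ in an interval. Let $v$, $R$, $\lambda$ and $X_N$ refer to $V_t$, and put $q(r)=U'(r)/(2rv(r))$. Suppose that $|q|\le\delta N$ everywhere, and that*

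$$|v'|\le A/R,\qquad R|q'|+R^2|q''|\le\delta\qquad\text{on }[R/2,3R/2].$$

*Then $\big|\frac d{dt}\mathbb EF(X_N)\big|\le C\delta/R$, where $C$ depends only on $\beta$, $A$ and $F$.*

*Proof.* Denote $t$-derivatives by a dot. Both the measure and the coordinates depend on $t$, so that

$$\frac d{dt}\mathbb EF(X_N)=-\langle F;\Sigma U\rangle-\dot R\,T_N+\frac{\dot\lambda}\lambda D_N .\tag{4.3}$$

We have $\dot f=r^2vq$ and $\dot v=\dot f'/(2r)$. Differentiating (1.2) gives

$$\dot R=-\frac{Rq(R)}2,\qquad\frac{\dot\lambda}\lambda=\frac{\dot v(R)+v'(R)\dot R}{2v(R)}=\frac{q(R)}2+\frac{Rq'(R)}4 .\tag{4.4}$$

Next, $\Sigma U$ has angular momentum zero, and

$$\bar\partial U=zvq=q(R)\,zv+Rv(R)q'(R)\,x+O\Big(\frac{\delta(1+|\zeta|)^4}R\Big).$$

For $|\zeta|\le R/2$ this is Taylor's formula, with $|z|-R=x+O(|\zeta|^2/R)$ and $zv=Rv(R)+O(|\zeta|)$. For $|\zeta|>R/2$ it follows from $|q|\le\delta N$ and $N\le C|\zeta|^3/R$.

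By (2.6), (2.10) and Lemma 4.1,

$$\langle F;\Sigma U\rangle=\frac{q(R)}2(RT_N+D_N)+\frac{Rq'(R)}4D_N+O(\delta/R).$$

We insert this and (4.4) into (4.3). The coefficients of $T_N$ and of $D_N$ cancel exactly. $\square$

### 4.3 Adding a Particle

Let $e_N=\mathbb EF(X_N)$ for the Gaussian potential.

**Proposition 4.4.** *We have $|e_{N+1}-e_N|\le CN^{-3/2}$.*

*Proof.* The idea is to pin the additional particle at the origin, far from the edge, and to smear out its charge.

Let $u$ be the convolution of $\log|z|$ with a smooth radial probability density that is supported in $B(0,2)$ and bounded by $1/(2\pi)$. Then $u\ge\log|z|$, with equality for $|z|\ge2$. Also, $u$ is bounded below and $0\le\partial\bar\partial u\le1/4$.

**I. Switching on the smeared charge.** Consider $N$ particles in the potentials

$$V_t=|z|^2-tu\in\mathcal V_2,\qquad0\le t\le\beta .$$

Here $R^2=(\beta N+t)/2$ and $\lambda=1$. The function $q$ is bounded, and it equals $-1/(2r^2)$ for $r\ge2$. Thus Proposition 4.3 applies with $\delta=C/N$.

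Let $\mathbb E'$ denote the expectation at $t=\beta$, where $R=R_{N+1}$. From now on, $F$ is evaluated on the configuration $\{z_j-R_{N+1}\}$. We have shown that

$$\mathbb E'F=e_N+O(N^{-3/2}).\tag{4.5}$$

**II. Pinning a particle.** Let $\mathbb E$ refer to $N+1$ particles in the Gaussian potential. Put

$$b=\min\{\beta,1\},\qquad\eta=N^{-4/b},\qquad h=h_0(\cdot/\eta),\qquad G=\Sigma h .$$

By (3.1), the gradient of $\rho*h$ on $B(0,1)$ is $O(e^{-cR})$. Hence, by Proposition 3.1(b),

$$\mathbb EG=(\rho*h)(0)=(\tilde\rho*h)(0)+O(e^{-cR})\ge c\eta^2 .$$

The statistic $G$ is rotation invariant and localised at the origin. Thus (2.6) and (2.10) give $\langle F;G\rangle=O(e^{-cR})$, and so

$$\frac{\mathbb E[FG]}{\mathbb EG}=e_{N+1}+O(N^{-3}).\tag{4.6}$$

**III. Comparison.** The observable $F$ does not depend on a particle near the origin. Singling out that particle in (1.1), we find

$$\frac{\mathbb E[FG]}{\mathbb EG}=\frac{\int h(a)e^{-|a|^2}\,\mathbb E'[FH_a]\,d^2a}{\int h(a)e^{-|a|^2}\,\mathbb E'[H_a]\,d^2a},\qquad H_a=\prod_{j=1}^N\big(|z_j-a|e^{-u(z_j)}\big)^\beta .\tag{4.7}$$

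Let

$$H=\prod_{j=1}^N\max\{|z_j|e^{-u(z_j)},\eta\}^\beta\le1 .$$

For $|a|\le\eta$, corresponding factors of $H_a$ and $H$ differ by $O(\eta^b)$. All factors are at most $1+C\eta$. Hence $|H_a-H|\le CN^{-3}$ uniformly.

The function $\log|z|-u(z)$ is integrable. Jensen's inequality and Lemma 2.1 therefore give $\mathbb E'H\ge c$.

Finally, $H$ is a rotation invariant test function. It is localised in $B(0,2)$, and its gradient in each variable is $O(1/\eta)$. Proposition 2.2 for the potential $V_\beta$ gives

$$\mathbb E'[FH]=\mathbb E'F\;\mathbb E'H+O(e^{-cR}).$$

Thus (4.7) equals $\mathbb E'F+O(N^{-3})$. Together with (4.5) and (4.6), this proves the claim. $\square$

### 4.4 Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* We start with the Gaussian potential. By Proposition 4.4, $e_N$ converges for every local observable, with an error $O(N^{-1/2})$.

The processes $X_N$ are tight by Lemma 2.1. The Laplace functionals $\exp(-\sum_{\zeta\in X}h(\zeta))$ with $0\le h\in C_c^\infty$ are local observables. Hence $X_N$ converges in distribution to a process $\mathcal X_\beta$. By the moment bounds in Lemma 2.1, $\lim e_N=\mathbb EF(\mathcal X_\beta)$ for every local observable.

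A rotation by the angle $y/R$ leaves (1.1) invariant. In the coordinate $\zeta$ it converges locally uniformly to the translation by $iy$. So $\mathcal X_\beta$ is invariant under these translations.

For a general $Q$, we apply Proposition 4.3 to

$$V_t=(1-t)\,NQ(z/\sqrt N)+t|z|^2\in\mathcal V_A,\qquad0\le t\le1 .$$

The functions $v$ and $q$ are smooth functions of $t$ and $r/\sqrt N$ that do not otherwise depend on $N$. The function $q=(1-f_0(r)/r^2)/v$ is bounded, where $f_0$ belongs to $t=0$. The ratio $R/\sqrt N$ stays in a compact subset of $(0,\infty)$. After enlarging $A$, the hypotheses thus hold with $\delta=C$. The expectations at $t=0$ and $t=1$ differ by $O(N^{-1/2})$. $\square$

*Proof of Theorem 1.2.* We take the limit through the Gaussian potential. The bounds of Lemma 2.1 pass to the limit. The same is true for (3.1) with $w=R-s$, because the derivative of a local observable under translations is again a local observable. This gives the last claim of the theorem.

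We apply this limiting form of (3.1) to the linear statistic of $h_1(x)h_2(y)$. Here $h_2$ is fixed with $\int h_2=1$, and $h_1\in C_c^\infty(I)$ with $I=(-s-2,-s)$. We obtain

$$\Big|\int h_1'\rho_\beta\,dx\Big|\le Ce^{-s/2}\|h_1'\|_\infty .$$

The function $h_1'$ is an arbitrary element of $C_c^\infty(I)$ with mean zero. Hence $\rho_\beta$ differs from its mean over $I$ by $O(e^{-s/2})$ in $L^1(I)$. Using overlapping intervals, these means converge at the same rate as $s\to\infty$. By Proposition 3.1(b), their limit is $\lim\rho_0=\varrho$.

Proposition 3.1(b) also gives $\int(\tilde\rho-\rho_0\mathbf 1_{|z|<R})\,d^2z=O(1)$. We pass to polar coordinates, divide by $2\pi R$, and use dominated convergence. This yields

$$\int\big((\rho_\beta*h_0)(x)-\varrho\mathbf 1_{x<0}\big)\,dx=0 .$$

As $h_0$ is symmetric, removing the convolution does not change the integral. $\square$

## 5 Correlations Along the Edge

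We first prove a result at finite $N$, valid from microscopic distances up to opposite points of the circle. Let $V=|z|^2$, let $F,G$ be local observables, and put

$$G_\theta=G\big(\{e^{-i\theta}z_j-R\}\big).$$

This is the observable $G$ moved to the edge point $Re^{i\theta}$. We write $\tau_F$ and $T_N(F)$ for the quantities of Section 4.

**Proposition 5.1.** *Uniformly for $1/R\le|\theta|\le\pi$,*

$$\langle F;G_\theta\rangle=-\frac\beta8\,\frac{T_N(F)\,T_N(G)}{4R^2\sin^2(\theta/2)}+O\big((R|\theta|)^{-3}\big).\tag{5.1}$$

*Proof.* Let

$$K(\theta)=\langle F;G_\theta\rangle,\qquad a(\theta)=L_F(\bar\partial G_\theta)=a_1(\theta)+ia_2(\theta),$$

with $a_1,a_2$ real. The test functions $G_\theta$ and $R^{-1}\frac{d}{d\theta}G_\theta$ are localised in a disc of fixed radius around $Re^{i\theta}$. By Lemma 2.1, their gradients have bounded norms. Hence (2.5) gives

$$|a(\theta)|+R^{-1}|a'(\theta)|\le Ce^{-cR|\theta|},\qquad|\theta|\le\pi .\tag{5.2}$$

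**I. A Hilbert transform.** We write $\hat K(m)=\int_{-\pi}^\pi K(\theta)e^{im\theta}\frac{d\theta}{2\pi}$, and likewise for the other functions. The test function $\int G_\theta e^{im\theta}\frac{d\theta}{2\pi}$ has angular momentum $m$. By (2.6), $\hat K(m)=\hat a(m)$ for $m\le0$.

Since $K$ is real, this determines the remaining coefficients. We find

$$\hat a_2(0)=0,\qquad\hat K(m)=\hat a_1(m)-i\operatorname{sgn}(m)\,\hat a_2(m)\quad\text{for all }m .\tag{5.3}$$

In other words,

$$K(\theta)=a_1(\theta)-\mathrm{p.v.}\!\int_{-\pi}^\pi\cot\Big(\frac{\theta-\phi}2\Big)a_2(\phi)\,\frac{d\phi}{2\pi}.\tag{5.4}$$

**II. The first moment of $a_2$.** For $m=1$ we have a second expression. By (2.7), (2.4) and rotation invariance,

$$\hat K(1)=\hat a(1)+\frac{\bar\tau_F\,\tau_G}N .$$

Comparing with (5.3) gives $-2i\hat a_2(1)=\bar\tau_F\tau_G/N$.

By (4.1), $\operatorname{Im}\tau_F=O(1/R)$, and likewise for $G$. We expand $e^{i\phi}$ in $\hat a_2(1)$ and use $\hat a_2(0)=0$, the bound (5.2), and $N=2R^2/\beta$. This gives

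$$\int_{-\pi}^\pi\phi\,a_2(\phi)\,\frac{d\phi}{2\pi}=\frac{\beta\,T_N(F)\,T_N(G)}{16R^2}+O(R^{-3}).\tag{5.5}$$

**III. Asymptotics.** By (5.2), the term $a_1(\theta)$ in (5.4) is $O(e^{-cR|\theta|})$. So is the contribution of $|\phi|>|\theta|/2$ to the integral. Here we use the bound on $a'$ where $\phi$ is within $1/(2R)$ of $\theta$ on the circle, and the bound $CR$ on the cotangent elsewhere.

For $|\phi|\le|\theta|/2$,

$$\cot\Big(\frac{\theta-\phi}2\Big)=\cot\frac\theta2+\frac\phi{2\sin^2(\theta/2)}+O\Big(\frac{\phi^2}{|\theta|^3}\Big).$$

The remainder contributes $O((R|\theta|)^{-3})$. The integrals of the first two terms may be extended to $[-\pi,\pi]$, at a cost $O(e^{-cR|\theta|})$. The first then vanishes because $\hat a_2(0)=0$. The second is given by (5.5), and we arrive at (5.1). $\square$

*Proof of Theorem 1.3.* Put $\theta=y/R$ in (5.1) and let $N\to\infty$. By Lemma 2.1, $G_\theta-G(X_N-iy)\to0$ in $L^2$. By Theorem 1.1, the left-hand side of (5.1) therefore converges to the covariance in (1.3). Also $T_N(F)\to T(F)$ and $T_N(G)\to T(G)$. The constant in the error term does not depend on $N$ or $y$. $\square$

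## 6 Application: Spacings at the Edge

For a point $z$ of a configuration, let $z^{\rm NN}$ and $z^{\rm NNN}$ be its nearest and next-to-nearest neighbours. We collect the two spacings and the complex spacing ratio in

$$\mathbf s(z)=\Big(|z^{\rm NN}-z|,\ |z^{\rm NNN}-z|,\ \frac{z^{\rm NN}-z}{z^{\rm NNN}-z}\Big).$$

In [1, 3], such quantities are averaged over all eigenvalues beyond a radius that lies a fixed number of mean spacings inside the edge. For the 2dCG, these averages have limits.

**Corollary 6.1.** *Let $0<\beta\le2$ and $V=|z|^2$. For every $s\in\mathbb R$ and every bounded continuous function $\Psi$,*

$$\lim_{N\to\infty}\frac1{2\pi R}\,\mathbb E\sum_{|z_j|>R-s}\Psi(\mathbf s(z_j))=\mathbb E\sum_{\substack{\zeta\in\mathcal X_\beta\\ \operatorname{Re}\zeta>-s,\ 0\le\operatorname{Im}\zeta<1}}\Psi(\mathbf s(\zeta)).$$

*Proof.* By rotation invariance, the expression under the limit equals the expected sum over the points with $|z_j|>R-s$ and $0\le\arg z_j<1/R$. By the Gaussian bound in Lemma 2.1, we may restrict to $|z_j|<R+M$, with an error that is uniformly small for large $M$. The remaining region converges to a rectangle in the coordinate $\zeta$.

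The process $\mathcal X_\beta$ has bounded correlation functions. Almost surely it thus has no multiple points, no ties between distances, and no points on the boundary of the rectangle. Being stationary in $y$, it is almost surely either empty or infinite.

The sum is therefore almost surely continuous at the limiting configuration. It is uniformly integrable by Lemma 2.1, and Theorem 1.1 gives the claim. $\square$

## 7 Summary and Open Problems

For $0<\beta\le2$, we have constructed the edge scaling limit of the 2dCG and shown that it is the same for all radial potentials in the classes $\mathcal V_A$. It approaches the bulk exponentially fast in the normal direction, while it has the explicit algebraic correlations (1.3) in the tangential direction. The range contains the value $\beta=1.4$ used for complex symmetric matrices in [1, 2].

Equation (1.3) also suggests a test of such effective descriptions. It determines $\beta$ from the density profile and the two-point function, with no unfolding and no simulation of the gas. We make no claim about the outcome for any matrix ensemble.

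Three problems remain open here.

1. For $\beta>2$, the function $k$ in (2.8) changes sign and our proof of Proposition 2.2 fails. Thus the value $\beta=2.6$ fitted to complex self-dual matrices, and the overshoot of the density seen in [12, 13], are not covered. Proposition 2.2 is the only place where we use $\beta\le2$ in an essential way.
2. Rotation invariance is what reduces the holomorphic remainder to (2.6) and (2.7). We expect Theorem 1.1 to hold at regular edge points of non-radial potentials, but we have not proved this.
3. We do not have a closed formula for $\rho_\beta$ at any $\beta\ne2$.
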